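# Nearly Tight Inapproximability of Chance Constrained Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint chance constraint on $m$ linear inequalities is commonly handled by dividing the risk $\epsilon$ equally among the inequalities and replacing each by its robust counterpart. We show that, for independent normal perturbations, this method is essentially the best possible in polynomial time, in the worst case and as $m\to\infty$. When $\epsilon=m^{-\alpha}$, it is exact up to scaling the noise by $\sqrt{1+1/\alpha}+o(1)$, and every smaller constant is NP-hard to attain. Without scaling, it is exact up to a factor $m$ in the violation probability. For $\alpha\ge1$ and every $\gamma>0$, the factor $m^{1-\gamma}$ is NP-hard to attain. For fixed $\epsilon<1/2$, its scaling factor of order $\sqrt{\ln m}$ is optimal under the Exponential Time Hypothesis.

The main tool is a direct reduction from satisfiability that does not use the PCP theorem. It also shows that, given $R$ linear inequalities and a fixed $\gamma\in(0,1/2)$, it is NP-hard to decide whether some point violates at most $R^{\gamma}$ of them or every point violates at least $R^{1-\gamma}$.

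## 1 Introduction

Joint chance constraints, introduced by Miller and Wagner [17], require a system of uncertain inequalities to hold with probability at least $1-\epsilon$. They define convex sets when only the right-hand sides are uncertain and their distribution is log-concave (Prékopa [20]). When the coefficients are uncertain, convexity fails even for normal data.

The standard remedy has two steps. Bonferroni's inequality replaces the joint constraint by $m$ individual constraints, each with risk $\epsilon/m$. Each of these is then replaced by a robust counterpart (see Ben-Tal and Nemirovski [4] and Nemirovski and Shapiro [18]). Chen, Sim and Sun [10] develop this approach using forward and backward deviations. They measure the cost of the equal allocation by the ratio

$$\rho(m)=\sqrt{\frac{\ln(m/\epsilon)}{\ln(1/\epsilon)}},$$

and they observe that other ways of treating the joint constraint might be less conservative.

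Many alternatives have since been studied. They include bounds based on conditional value at risk (Chen, Sim, Sun and Teo [9], Zymler et al. [26]) and optimized risk allocations (Xie et al. [25]). The sampling approach of Calafiore and Campi [8] avoids the allocation altogether, but its loss grows with the number $d$ of variables. Stronger guarantees are available for covering problems (Xie and Ahmed [24]) and for fixed instances as $\epsilon\to0$ (Blanchet et al. [6]).

Two kinds of negative results are known.

(a) Exact optimization is NP-hard for finite distributions (Luedtke et al. [16]) and for optimized allocations under moment information [25].

(b) Minimizing the number of violated linear inequalities, which is the case of equally likely scenarios, cannot be approximated within $2^{(\log d)^{1-\gamma}}$ unless NP has quasi-polynomial algorithms (Arora et al. [2], Amaldi and Kann [1]). We know of no earlier lower bound of polynomial order for this problem.

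These results leave room for a tractable method far better than both Bonferroni's inequality and sampling. We rule this out. The contributions are as follows, with $\alpha>0$ and $\gamma\in(0,1)$ arbitrary constants.

1. For independent normal perturbations and $\epsilon=m^{-\alpha}$, the ratio $\rho(m)=\sqrt{1+1/\alpha}$ is the exact threshold for polynomial time approximation in the size of the noise, unless P = NP. For fixed $\epsilon<1/2$, the threshold has order $\sqrt{\ln m}$ under the Exponential Time Hypothesis (ETH).

2. For $\epsilon=m^{-\alpha}$ with $\alpha\ge1$, it is NP-hard to approximate the smallest violation probability within a factor $m^{1-\gamma}$ or $d^{1-\gamma}$. This holds for normal data and for independent two point data. Bonferroni's inequality attains the factor $m$ for normal data, and sampling attains $O(d)$.

3. The minimum number of violated inequalities among $R$ linear inequalities is NP-hard to approximate within $R^{1-\gamma}$.

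Our reduction uses several known ideas. These are the local distributions of Sherali and Adams [21], hash trees as in Kilian [15], and the expanders of Guruswami, Umans and Vadhan [12] in the additive form noted by Cheraghchi [11]. We amplify the gap by self-composition, as in [2].

In related work, Umans [23] obtains nearly linear gaps for other minimization problems from dispersers. Barto and Kozik [3] prove hardness against short lists of labels without the PCP theorem. Polynomial-factor hardness has recently been announced for the closest vector and binary nearest codeword problems [19]. Those problems have discrete unknowns, and we do not use these results. The new step here is the decoding argument of Section 3.3, which recovers a satisfying assignment from any feasible point of a linear program that has few large coordinates.

Section 2 states the model and the guarantees of the robust counterpart. Section 3 contains the reduction. Section 4 derives the lower bounds for normal data, and Section 5 treats discrete data and sampling. Section 6 gives the application to linear inequalities. Section 7 concludes.

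**Notations** Random quantities carry a tilde. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The *size* of a linear system is its total number of variables, constraints and nonzero coefficients. The constants $\alpha,\gamma,\delta,\theta$ may be taken rational.

## 2 Robust Formulation of a Joint Chance Constraint

Let $X\subset\Re^d$ be a rational polytope and let $0<\epsilon<1/2$. We study the problem

$$\min\left\{c'x\ :\ x\in X,\ \ \mathrm P\big(\tilde a_i'x\le\tilde b_i,\ i=1,\dots,m\big)\ge1-\epsilon\right\}.\tag{1}$$

The data depend affinely on a random vector $\tilde z$. The $i$th constraint can therefore be written as $y_i(x)'\tilde z\le s_i(x)$, where $y_i$ and $s_i$ are affine.

**Models of Data Uncertainty:** In *Model N*, the components of $\tilde z$ are independent and standard normal. In *Model U*, they are independent and satisfy $\mathrm E\exp(s\tilde z_j)\le\exp(s^2/2)$ for all real $s$. In the terminology of [10], they have mean zero and forward and backward deviations at most one. Model U contains Model N. Probabilities refer to Model N unless we say otherwise.

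For $\theta\ge1$, let

$$V_\theta(x)=\mathrm P\big(y_i(x)'\tilde z/\theta>s_i(x)\ \text{ for some } i\big),\qquad V(x)=V_1(x).$$

We measure an algorithm by its output on feasible instances of (1).

- It has *risk factor* $\Lambda$ if it returns $x\in X$ with $V(x)\le\Lambda\epsilon$.
- It has *noise factor* $\theta$ if it returns $x\in X$ with $V_\theta(x)\le\epsilon$.

The second notion is the usual tightness of a safe approximation. Suppose that a safe approximation is feasible whenever (1) is feasible with the noise multiplied by $\theta$. Applying it to $\tilde z/\theta$ then gives noise factor $\theta$. Neither definition restricts the cost of $x$, which makes our lower bounds stronger.

The following guarantees are standard.

**Proposition 1** *Let $\omega=\Phi^{-1}(1-\epsilon)$. Every $x$ with $V(x)\le\epsilon$ satisfies*

$$\omega\|y_i(x)\|_2\le s_i(x),\qquad i=1,\dots,m.\tag{2}$$

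*Conversely, (2) implies $V(x)\le m\epsilon$. It also implies $V_\theta(x)\le m\exp(-\theta^2\omega^2/2)$ for every distribution in Model U.*

**Proof :** Under Model N, the $i$th inequality of (2) says exactly that the $i$th constraint fails with probability at most $\epsilon$. Under Model U, Chernoff's bound gives $\mathrm P(y'\tilde z>\theta\omega\|y\|_2)\le\exp(-\theta^2\omega^2/2)$. Summing over $i$ proves the converse statements. ■

Hence minimizing over $X$ subject to (2) costs no more than the optimum of (1). It has risk factor $m$ and noise factor

$$\theta^*=\frac{\sqrt{2\ln(m/\epsilon)}}{\Phi^{-1}(1-\epsilon)}.\tag{3}$$

For $\epsilon=m^{-\alpha}$ we have $\theta^*=\sqrt{1+1/\alpha}+o(1)$, and for fixed $\epsilon$ we have $\theta^*=O(\sqrt{\ln m})$. In both regimes, a polyhedral outer approximation of (2) with relative accuracy $1/m$ gives a linear program of polynomial size [5]. This changes the two factors only by $1+o(1)$.

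## 3 Polytopes with Sparse or Spread Solutions

Bonferroni's inequality is wasteful when a good solution exposes only a few constraints to risk. This section shows that such solutions are hard to find, even approximately.

**Theorem 1** *Fix $\delta\in(0,1/2)$. Given a 3-CNF formula, one can construct in polynomial time a polytope $P$ in a unit cube, with $m$ designated coordinates $x_1,\dots,x_m$, that has the following properties.*

**(a)** *$P$ is defined by a linear system of size at most $m^{1+\delta}$ with data in $\{0,\pm1\}$. Every point of $P$ satisfies $\sum_{i=1}^m x_i\le m^\delta$.*

**(b)** *If the formula is satisfiable, then $P$ contains a 0-1 point.*

**(c)** *If the formula is unsatisfiable, then every point of $P$ has $x_i\ge1/m$ for at least $m^{1-\delta}$ indices $i\le m$.*

*The number $m$ can be made larger than any prescribed constant.*

We call a point *spread* if it has the property in (c).

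By adding unused variables, we may assume that the formula has $n$ variables and at most $n$ clauses, where $n$ is a sufficiently large power of two. We use the parameters

$$r=\lceil2/\delta\rceil,\qquad h=n^{7r},\qquad q=n^7h,\qquad\eta=n^{-5},\qquad\kappa=qh^r/4,$$

and we assume $n\ge\max\{16,r\}$. Both $h$ and $q$ are powers of two, and both are polynomial in $n$.

### 3.1 Fingerprints and their decoding

Let $\mathbb F$ be the field with $q$ elements. Let $\Psi\in\mathbb F[Y]$ be irreducible of degree $n$. Since the characteristic is two, such a polynomial can be found in deterministic polynomial time (Shoup [22]).

For $w\in\{0,1\}^n$, define

$$f_w(Y)=\sum_{j=1}^nw_jY^{j-1},\qquad f_{w,i}=f_w^{\,h^i}\bmod\Psi.$$

The *fingerprint* of $w$ with *seed* $\sigma\in\mathbb F$ is

$$H_\sigma(w)=\big(f_{w,0}(\sigma),\dots,f_{w,r-1}(\sigma)\big)\in\mathbb F^r.$$

Raising to a power of two is additive in characteristic two. Writing $\oplus$ for addition modulo two, we therefore have

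$$H_\sigma(w\oplus w')=H_\sigma(w)+H_\sigma(w').\tag{4}$$

For a set $\mathcal S$ of strings, let $\Gamma(\mathcal S)=\{(\sigma,H_\sigma(w)):\sigma\in\mathbb F,\ w\in\mathcal S\}$.

**Proposition 2** (Guruswami, Umans and Vadhan [12]) *If $|\mathcal S|\le h^r$, then $|\Gamma(\mathcal S)|\ge(1-\eta)q|\mathcal S|$.*

Their proof is recalled in Appendix A. We use the following consequence.

**Proposition 3** *Let $T\subseteq\mathbb F\times\mathbb F^r$ have fewer than $\kappa$ elements. Let $\mathcal L$ be the set of strings $w$ with $(\sigma,H_\sigma(w))\in T$ for at least $q/2$ seeds. There are maps $D_\sigma:\mathbb F^r\to\{0,1\}^n$ such that each $w\in\mathcal L$ satisfies $D_\sigma(H_\sigma(w))=w$ for at least $(1-2\eta)q$ seeds.*

**Proof :** If $\mathcal L$ had a subset $\mathcal S$ with $h^r$ elements, Proposition 2 would give

$$(1-\eta)qh^r\le|\Gamma(\mathcal S)|\le|T|+qh^r/2<3qh^r/4.$$

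This is impossible, so $|\mathcal L|<h^r$.

Let $\mathcal S\subseteq\mathcal L$ be nonempty, and let $U$ be the number of pairs in $\Gamma(\mathcal S)$ that come from exactly one string of $\mathcal S$. Counting incidences gives $q|\mathcal S|\ge U+2(|\Gamma(\mathcal S)|-U)$. Hence $U\ge(1-2\eta)q|\mathcal S|$. Some string of $\mathcal S$ therefore has, for at least $(1-2\eta)q$ seeds, a fingerprint shared with no other string of $\mathcal S$.

Starting from $\mathcal L$, remove such strings one at a time. Let $D_\sigma(a)$ be the last string removed whose fingerprint with seed $\sigma$ is $a$, or the zero string if there is none. These maps have the required property. ■

### 3.2 A system of local distributions

Consider the $2n-1$ dyadic intervals of $\{1,\dots,n\}$. An interval $I$ that is not a singleton has two halves, denoted by $I'$ and $I''$. For a string $w$, let $w|_I$ agree with $w$ on $I$ and vanish elsewhere. Let $\mathbf e_j$ be the $j$th unit string.

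We introduce a *symbol* $B_j$ with values in $\{0,1\}$ for each $j$. We also introduce a symbol $C_{I,\sigma}$ with values in $\mathbb F^r$ for each interval and each seed. The symbols are subject to three kinds of rules.

- **(R1)** $C_{\{j\},\sigma}=H_\sigma(B_j\mathbf e_j)$.
- **(R2)** $C_{I,\sigma}=C_{I',\sigma}+C_{I'',\sigma}$.
- **(R3)** For each clause, the bits occurring in it satisfy it.

For every set $S$ of at most five symbols and every assignment $\xi$ of values to $S$, we introduce a real variable $\mu_S(\xi)$. The *local system* is

$$\begin{aligned}
&\mu_S(\xi)\ge0,\\
&\mu_S(\xi)=\textstyle\sum_a\mu_{S\cup\{s\}}(\xi,a)&&\text{if }|S|\le4\text{ and }s\notin S,\\
&\mu_S(\xi)=0&&\text{if }\xi\text{ breaks a rule whose symbols all lie in }S.
\end{aligned}\tag{5}$$

The system is homogeneous. We call $\lambda=\mu_\emptyset$ its *scale*, and we call the variables $\mu_{\{C_{I,\sigma}\}}(a)$ its *outputs*. The numbers of fingerprint symbols and of outputs are

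$$K=(2n-1)q,\qquad M=Kq^r.$$

There are at most $2M$ pairs consisting of a symbol and a value. Hence (5) has $O(M^5)$ variables and constraints. Each variable occurs on the right-hand side of at most five equations, so the size of (5) is also $O(M^5)$.

**Proposition 4** *The local system has the following properties.*

**(a)** *In a solution of scale $\lambda$, all variables lie in $[0,\lambda]$ and the outputs sum to $K\lambda$.*

**(b)** *If the formula is satisfiable, there is a 0-1 solution of scale one.*

**(c)** *If the formula is unsatisfiable, every solution of scale $\lambda>0$ has at least $\kappa$ outputs of value at least $\lambda/M$.*

**Proof of (a) and (b) :** Each $\mu_S$ is a nonnegative measure of total mass $\lambda$, which gives (a). For a satisfying assignment $w$, set $B_j=w_j$ and $C_{I,\sigma}=H_\sigma(w|_I)$. All rules hold by (4). The point masses at these values solve (5). ■

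### 3.3 Recovering an assignment

**Proof of Proposition 4(c) :** By homogeneity, we may take $\lambda=1$. Suppose that fewer than $\kappa$ outputs are at least $1/M$. We shall show that the formula is satisfiable.

*Local probabilities.* The measures $\mu_S$ need not be marginals of one joint distribution, so we first fix the meaning of probability. Consider an event that involves some seeds and at most five symbols, whose names may depend on those seeds. Draw the seeds independently and uniformly. Then draw the symbols from $\mu_S$, where $S$ contains them and $|S|\le5$. We denote the resulting probability by $\Pr$.

By (5), this number does not depend on the choice of $S$. The union bound is valid whenever the events together involve at most five symbols. Every use of it below meets this condition.

*Decoded strings.* Let $T$ be the set of pairs $(\sigma,a)$ such that $\mu_{\{C_{I,\sigma}\}}(a)\ge1/M$ for some $I$. Then $|T|<\kappa$, and for every $I$,

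$$\Pr\big((\sigma,C_{I,\sigma})\notin T\big)\le q^r/M\le1/q\le\eta.\tag{6}$$

Take $\mathcal L$ and $D_\sigma$ from Proposition 3, and define

$$Z_{I,\sigma}=D_\sigma(C_{I,\sigma})|_I.$$

We compare this string with one assembled from the level below. Using a second seed $\tau$, put

$$W_I=\begin{cases}B_j\mathbf e_j&\text{if }I=\{j\},\\ Z_{I',\tau}\oplus Z_{I'',\tau}&\text{otherwise.}\end{cases}$$

The string $W_I$ vanishes outside $I$ and involves at most two symbols. The names of these symbols do not depend on $\sigma$. Thus $W_I$ and $\sigma$ are independent under $\Pr$.

*One step.* Suppose that an interval $I$ satisfies

$$\Pr\big(C_{I,\sigma}\ne H_\sigma(W_I)\big)\le e.\tag{7}$$

We claim that, with $\sigma'$ a further independent seed,

$$\Pr\big(Z_{I,\sigma}\ne W_I\big)\le3e+4\eta,\tag{8}$$

$$\Pr\big(C_{I,\sigma}\ne H_\sigma(Z_{I,\sigma'})\big)\le4e+4\eta.\tag{9}$$

By (6) and (7), the pair $(\sigma,H_\sigma(W_I))$ lies outside $T$ with probability at most $e+\eta$. For any fixed string outside $\mathcal L$, this happens for more than half of the seeds. Independence gives

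$$\Pr(W_I\notin\mathcal L)\le2e+2\eta.$$

Using independence again, together with Proposition 3, we obtain

$$\Pr\big(D_\sigma(H_\sigma(W_I))\ne W_I\big)\le2e+4\eta.$$

If neither this event nor the event in (7) occurs, then $Z_{I,\sigma}=W_I$. This proves (8), using at most three symbols.

If $C_{I,\sigma}=H_\sigma(W_I)$ and $Z_{I,\sigma'}=W_I$, then $C_{I,\sigma}=H_\sigma(Z_{I,\sigma'})$. Hence (9) follows from (7) and from (8) with $\sigma'$ in place of $\sigma$. This uses at most four symbols.

*Induction over the intervals.* We show that (7) holds for intervals of length $2^k$ with

$$e=e_k=\tfrac87(8^k-1)\eta.$$

For $k=0$, this is rule (R1). Let $I$ have length $2^{k+1}$. Apply (9) to both halves, with $\tau$ as the second seed. Except with probability $8e_k+8\eta=e_{k+1}$, we have

$$C_{I',\sigma}=H_\sigma(Z_{I',\tau})\qquad\text{and}\qquad C_{I'',\sigma}=H_\sigma(Z_{I'',\tau}).$$

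Rule (R2) and Eq. (4) then give $C_{I,\sigma}=H_\sigma(W_I)$. This step involves only the five symbols

$$C_{I,\sigma},\quad C_{I',\sigma},\quad C_{I'',\sigma},\quad C_{I',\tau},\quad C_{I'',\tau},$$

so the induction is complete. Substituting $e_k$ in (8) yields

$$\Pr(Z_{I,\sigma}\ne W_I)\le4\cdot8^k\eta\qquad\text{whenever }|I|=2^k.\tag{10}$$

*Agreement with the bits.* Let $b_k$ be the largest value of $\Pr((Z_{I,\sigma})_j\ne B_j)$ over intervals of length $2^k$ and indices $j\in I$. By (10), $b_0\le4\eta$.

For $k\ge1$ and, say, $j\in I'$, the $j$th bit of $W_I$ is the $j$th bit of $Z_{I',\tau}$. A union bound on the symbols $C_{I,\sigma},C_{I',\tau},C_{I'',\tau},B_j$ gives $b_k\le b_{k-1}+4\cdot8^k\eta$. Therefore,

$$b_{\log_2n}\le\tfrac{32}{7}n^3\eta\le5n^3\eta.$$

*The clauses.* Let $Z=Z_{\{1,\dots,n\},\sigma}$. By (R3) and a union bound on four symbols, $Z$ violates a given clause with probability at most $15n^3\eta$.

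The event that $Z$ violates a clause involves only the symbol $C_{\{1,\dots,n\},\sigma}$. We may thus take a union bound over all clauses at once. The probability that $Z$ violates the formula is at most $15n^4\eta=15/n<1$. Some value of $Z$ is therefore a satisfying assignment. ■

**Remark 1:** The seed $\tau$ serves only to show that a fingerprint of $I$ can be decoded. The symbols at higher levels do not depend on it. For this reason, $\log_2n$ levels of decoding need only polynomially many symbols.

### 3.4 Composition

The local system is much larger than its number of outputs. Composing it with itself removes this imbalance.

**Proof of Theorem 1 :** We have $M\ge q^{r+1}$, $K\le q^2$ and $M/\kappa=4(2n-1)n^{7r}\le q$. Hence

$$K\le M^\delta,\qquad M^{1-\delta}\le\kappa\le M.\tag{11}$$

Let $t=\lceil6/\delta\rceil$, and take a complete $M$-ary tree of depth $t$. Place a copy of (5) at every internal node. Fix the scale at the root to one. Identify the scale at the $i$th child of a node with the $i$th output of that node. The scales at the $m=M^t$ leaves are the designated coordinates. These constraints define $P$.

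There are at most $2M^{t-1}$ copies, so the size is $O(M^{t+4})$. This is at most $m^{1+\delta}$ for large $n$, and it is polynomial in $n$. By Proposition 4(a), all variables lie in $[0,1]$ and $\sum_ix_i=K^t\le m^\delta$.

If the formula is satisfiable, use the solution of Proposition 4(b) at every node of scale one, and the zero solution at every node of scale zero. This gives a 0-1 point.

If it is unsatisfiable, apply Proposition 4(c) level by level. At least $\kappa^j$ nodes at depth $j$ have scale at least $M^{-j}$. Taking $j=t$ and using (11) proves (c). ■

## 4 Lower Bounds on Constraint Violation

We now attach an uncertain constraint to each designated coordinate. We use two elementary estimates. First, $\ln\bar\Phi(u)=-(1+o(1))u^2/2$ as $u\to\infty$. Second,

$$1-(1-\beta)^k\ge(1-1/\mathrm e)\min\{1,k\beta\}.\tag{12}$$

**Theorem 2** *Fix $\alpha>0$, $\theta\ge1$ and $\gamma\in(0,1)$, and let $\epsilon=m^{-\alpha}$. It is NP-hard to distinguish the following two cases.*

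**(a)** *Some $x\in X$ has $V(x)\le\epsilon$ and $V_\theta(x)\le\epsilon^{\theta^2}$ for every distribution in Model U.*

**(b)** *Every $x\in X$ has $V_\theta(x)>\min\{1/2,\ m^{1-\gamma}\epsilon^{\theta^2}\}$ under Model N.*

*This holds even when $X$ has size at most $m^{1+\gamma}$ and the uncertain constraints have the form*

$$(\tilde z_i-\Omega)x_i\le1/m,\qquad i=1,\dots,m.\tag{13}$$

**Proof :** Let $X$ be the polytope of Theorem 1 with $\delta=\gamma/(\theta^2+2)$. Choose an integer $\Omega$ with

$$0\le\Omega-\sqrt{2(\alpha+\delta)\ln m}\le2.$$

If the formula is satisfiable, take a 0-1 point of $X$. At most $m^\delta$ of its designated coordinates are nonzero, and only their constraints can fail. For every $u\ge1$, Chernoff's bound gives

$$V_u(x)\le m^\delta\exp(-u^2\Omega^2/2)\le m^{\delta-u^2(\alpha+\delta)}\le\epsilon^{u^2}$$

throughout Model U. This is case (a).

Now let $x$ be any spread point. If $x_i\ge1/m$, the $i$th constraint with noise $\tilde z/\theta$ fails whenever $\tilde z_i>\theta(\Omega+1)$. These events are independent, and each has probability

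$$\beta=\bar\Phi(\theta(\Omega+1))=m^{-\theta^2(\alpha+\delta)-o(1)}.$$

By the choice of $\delta$,

$$m^{1-\delta}\beta=m^{1-\gamma+\delta-o(1)}\epsilon^{\theta^2}.$$

For large $m$, Eq. (12) shows that $x$ satisfies the inequality in (b). If the formula is unsatisfiable, every point of $X$ is spread. ■

Proposition 1 guarantees $V_\theta(x)\le m^{1+o(1)}\epsilon^{\theta^2}$. Theorem 2 thus matches the exponent along the whole trade-off between risk and noise, wherever that guarantee is nontrivial. The two ends of the trade-off are as follows.

**Corollary 1** *Fix $\alpha>0$ and let $\epsilon=m^{-\alpha}$. Unless P = NP, no polynomial time algorithm for (1) under Model N*

**(a)** *has a constant noise factor $\theta<\sqrt{1+1/\alpha}$;*

**(b)** *has risk factor $m^{1-\gamma}$ for a fixed $\gamma\in(0,1)$, if $\alpha\ge1$;*

**(c)** *finds $x\in X$ with $V(x)\le1/2$ on all feasible instances, if $\alpha<1$.*

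*The same holds when all probabilities are replaced by their suprema over Model U.*

**Proof :** For (a), choose $\gamma$ so small that $1-\gamma-\alpha\theta^2>-\alpha$. For (b), take $\theta=1$. For (c), take $\theta=1$ and $\gamma<1-\alpha$. In each case, the proof of Theorem 2 shows that no spread point meets the guarantee.

Run the algorithm up to its time bound, and accept if it returns a point of $X$ that is not spread. A satisfiable formula gives a feasible instance and is accepted. An unsatisfiable formula is rejected by Theorem 1(c).

For the last assertion, observe that the instance of a satisfiable formula is feasible throughout Model U, and that Model U contains Model N. ■

The same argument excludes randomized algorithms with constant success probability unless NP = RP.

**Remark 2:** The lower bounds do not depend on unbounded supports. Clipping each $\tilde z_i$ at $\pm\theta(\Omega+2)$ keeps it in Model U and leaves $\beta$ unchanged. The bounds also apply to the general two stage and multistage models with joint chance constraints, since these contain (1).

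### 4.1 Comparison with unequal budget allocations

At $\epsilon=m^{-\alpha}$, the threshold in Corollary 1(a) equals the ratio $\rho(m)$ of Chen, Sim and Sun [10]. They use this ratio to bound the gain from unequal budgets.

On our satisfiable instances, that gain is present. The risk can be divided among at most $m^\delta$ constraints, because the other constraints carry no uncertainty at the 0-1 point. However, no polynomial time algorithm can secure a fixed fraction of this gain on all instances unless P = NP. This applies whether or not the algorithm uses Bonferroni's inequality or convex optimization.

### 4.2 A fixed risk level

For fixed $\epsilon$, we obtain the correct order from a stronger hypothesis. The construction in part (b) adapts the code-based consistency tests of Karthik, Laekhanukit and Manurangsi [14].

**Theorem 3** *Fix $\epsilon\in(0,1/2)$, and consider (1) under Model N.*

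**(a)** *Unless P = NP, no polynomial time algorithm has a constant noise factor.*

**(b)** *Under ETH, no polynomial time algorithm has noise factor $o(\sqrt{\ln m})$.*

**Proof :** **(a)** Given $\theta$, use Theorem 1 with $\delta=1/(\theta^2+2)$. Use the constraints (13) with an integer $\Omega$ satisfying $0\le\Omega-\sqrt{2\ln(m^\delta/\epsilon)}\le2$. A 0-1 point is then feasible.

For a spread point, the calculation in Theorem 2 gives $m^{1-\delta}\beta=m^{\delta-o(1)}$. Hence $V_\theta(x)>1/2$ for large $m$. We conclude as in Corollary 1.

**(b)** Fix $k\ge2$, and consider a graph with $\nu$ vertices. Choose a prime $p$ with $\nu^{1/k}\le p\le4\nu^{1/k}$. Assign to the vertices distinct polynomials $g_v$ of degree less than $k$ over $\mathbb F_p$.

For $1\le i<j\le k$ and each ordered pair $(u,v)$ of vertices, introduce a variable $x_{ij,uv}\ge0$. Set it to zero unless $u$ and $v$ are adjacent. These $m=\binom k2\nu^2$ variables are designated.

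For each $\sigma\in\mathbb F_p$, introduce a probability vector $\pi_\sigma$ on $\mathbb F_p^k$. Require its $(i,j)$ marginal at $(a,b)$ to equal the sum of the $x_{ij,uv}$ with $g_u(\sigma)=a$ and $g_v(\sigma)=b$. For fixed $k$, the resulting polytope has size $O(\nu^3)$. A clique of size $k$ gives a 0-1 point with $\binom k2$ nonzero designated coordinates.

Conversely, suppose that a point has $\ell\le\sqrt{p/(2k)}$ nonzero designated coordinates. They involve at most $2\ell$ vertices. Two of our polynomials agree at fewer than $k$ points, so some $\sigma$ gives distinct values to all these vertices. Choose $(a_1,\dots,a_k)$ in the support of $\pi_\sigma$. Each $a_i$ identifies exactly one of these vertices, and the marginal constraints show that the $k$ vertices are pairwise adjacent. The graph therefore has a clique of size $k$.

Attach the constraint $(\tilde z_{ij,uv}-\Omega)x_{ij,uv}\le0$ to each designated coordinate. Here $\Omega$ is a fixed positive integer with $k^2\exp(-\Omega^2/2)\le\epsilon$. A clique gives a feasible point.

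If $\theta=o(\sqrt{\ln m})$, then $\bar\Phi(\theta\Omega)=\nu^{-o(1)}$. By (12), a point with more than $\sqrt{p/(2k)}$ nonzero designated coordinates has $V_\theta(x)>1/2$ once $\nu$ is large.

An algorithm with this noise factor would thus decide $k$-clique in time $O(\nu^c)$ for every fixed $k$, with $c$ independent of $k$. By splitting an $N$-vertex graph into $k$ parts and enumerating the colorings of each part, we could decide 3-colorability in time $O(3^{cN/k})$ for every $k$. This contradicts ETH [13]. ■

## 5 Chance Constraints under Discrete Distributions

Under discrete distributions, the difficulty already appears with right-hand side uncertainty, and also with a single constraint. For the latter we use the centered Bernoulli distribution by which [10] illustrates asymmetry:

$$\mathrm P(\tilde z_i=1)=\beta,\qquad\mathrm P\Big(\tilde z_i=-\frac{\beta}{1-\beta}\Big)=1-\beta.\tag{14}$$

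**Theorem 4** *Fix $\alpha\ge1$ and $\gamma\in(0,1)$, and let $\epsilon=m^{-\alpha}$. It is NP-hard to decide whether some $x\in X$ has $V(x)\le\epsilon$ or every $x\in X$ has $V(x)>m^{1-\gamma}\epsilon$. This holds for polytopes of size at most $m^{1+\gamma}$ in each of the following models, with $\beta$ part of the input.*

**(a)** *The constraints are $x_i\le\tilde b_i$ for $i\le m$, where the $\tilde b_i\in\{0,1\}$ are independent and $\mathrm P(\tilde b_i=0)=\beta$.*

**(b)** *There is one constraint, $\sum_{i=1}^m\tilde z_ix_i\le0$, where the $\tilde z_i$ are independent with distribution (14).*

**Proof :** Use Theorem 1 with $\delta=\gamma/3$, and let $\beta=1/\lceil4m^{\alpha+\delta}\rceil$. Say that index $i$ is *disrupted* if its outcome of probability $\beta$ occurs.

At a 0-1 point, a violation requires a disrupted index with $x_i=1$. Hence $V(x)\le m^\delta\beta\le\epsilon$.

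At any point of $X$, a disrupted index with $x_i\ge1/m$ causes a violation. This is immediate in (a). In (b), it follows from

$$\sum_j\tilde z_jx_j\ge\frac1m-\frac{\beta}{1-\beta}m^\delta\ge\frac1m-\frac1{3m}>0.$$

By (12), a spread point has $V(x)\ge m^{1-2\delta}\epsilon/8$. This exceeds $m^{1-\gamma}\epsilon$ for large $m$. ■

In model (a), the individual chance constraints are linear, and imposing each at level $\epsilon$ gives risk factor $m$. In model (b), we have $V_\theta=V$ for all $\theta$, so reducing the noise does not help.

### 5.1 Comparison with the sampling approach

We recall the guarantee of the sampling approach [7, 8]. Draw $\ell=\lfloor1/(8\epsilon)\rfloor$ scenarios, and solve the sampled program with lexicographic tie breaking. With probability at least $7/8$, a given feasible solution of (1) satisfies all the scenarios.

By Helly's theorem, at most $d+1$ among $\ell+1$ scenarios change the outcome when deleted individually. By symmetry, the probability that a solution is returned and violates a fresh scenario is at most $(d+1)/(\ell+1)$. Markov's inequality then gives risk factor $64(d+1)$ with probability at least $3/4$. The method runs in polynomial time when $\epsilon=m^{-\alpha}$.

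Our instances satisfy $m\le d\le m^{1+\gamma}$ with $\gamma$ arbitrarily small. Hence, for $\alpha\ge1$, no randomized polynomial time method has risk factor $d^{1-\gamma'}$ for a fixed $\gamma'>0$, unless NP = RP. Table 1 collects the results for normal data.

| Measure | Risk level | Attained | Excluded | Assumption |
|---|---|---|---|---|
| Noise factor | $m^{-\alpha}$, $\alpha>0$ | $\sqrt{1+1/\alpha}+o(1)$ | every smaller constant | P ≠ NP |
| Noise factor | fixed $\epsilon<1/2$ | $O(\sqrt{\ln m})$ | $o(\sqrt{\ln m})$ | ETH |
| Risk factor | $m^{-\alpha}$, $\alpha\ge1$ | $(1+o(1))m$ | $m^{1-\gamma}$ | P ≠ NP |
| Risk factor, randomized | $m^{-\alpha}$, $\alpha\ge1$ | $O(d)$ | $d^{1-\gamma}$ | NP ≠ RP |

Table 1: Polynomial time approximation of problem (1) under Model N.

## 6 Application: Minimizing the Number of Violated Inequalities

So far, the constraints that define $X$ have had to hold exactly. We now allow every inequality to be violated. The resulting problem is the one studied in [1, 2]. It is also a single chance constraint with $R$ equally likely scenarios and no deterministic constraints. Repeated inequalities are counted with multiplicity.

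**Theorem 5** *Fix $\gamma\in(0,1/2)$. Given $R$ linear inequalities in at most $R$ real variables, with data in $\{0,\pm1\}$, it is NP-hard to decide whether some point violates at most $R^\gamma$ of them or every point violates at least $R^{1-\gamma}$.*

**Proof :** Use the tree of Section 3.4 with $\delta=\gamma/2$, and substitute the constant one for the scale at the root. Write each equation as two inequalities. Repeat every inequality of a copy at depth $j$ exactly $M^{t-j}$ times. At each leaf, add the inequality $x_i\le0$. For large $n$,

$$m\le R\le m+O(tM^{t+5})\le m^{1+\delta}.$$

Every variable has a nonnegativity constraint, so there are at most $R$ variables.

If the formula is satisfiable, a 0-1 point of $P$ violates only leaf inequalities. It violates at most $m^\delta\le R^\gamma$ of them.

Suppose that the formula is unsatisfiable, and take any real point. We claim that if a node at depth $j$ has positive scale, then at least $\kappa^{t-j}$ inequalities in its subtree are violated. This is clear for a leaf.

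At an internal node there are two cases. If an inequality of its own copy fails, its repetitions contribute $M^{t-j}\ge\kappa^{t-j}$ violations. Otherwise, Proposition 4(c) gives at least $\kappa$ children with positive scale. Their subtrees contain disjoint sets of inequalities, and the claim follows by induction.

At the root, the claim gives $\kappa^t\ge m^{1-\delta}\ge R^{1-\gamma}$ violations. ■

The problem can be approximated within the number of variables plus one [1]. The exponent in Theorem 5 is therefore optimal, whether the factor is measured in variables or in inequalities.

## 7 Conclusions

For general linear programs with normal data and risk $m^{-\alpha}$, equal risk allocation followed by robust counterparts has the asymptotically smallest noise factor attainable in polynomial time, unless P = NP. For $\alpha\ge1$, its loss in violation probability has the optimal exponent as well. The same is true of the sampling approach, unless NP = RP.

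These results are asymptotic and concern the worst case. They do not apply to log-concave right-hand side uncertainty, and we have not shown that they hold for project networks. They do show that a substantially better guarantee must rely on such special structure.

## A Proof of Proposition 2

We follow [12]. Let $A=q-(n-1)(h-1)r$. Since $r\le n$, we have $A\ge q-n^2h=(1-\eta)q$. Suppose that $|\mathcal S|=k\le h^r$ and $|\Gamma(\mathcal S)|<Ak$.

For $0\le j<k$, let $j_0,\dots,j_{r-1}$ be the digits of $j$ in base $h$. Consider the polynomials

$$Q(Y,Y_0,\dots,Y_{r-1})=\sum_{j=0}^{k-1}p_j(Y)\prod_{i=0}^{r-1}Y_i^{j_i},\qquad\deg p_j<A.$$

They form a vector space of dimension $Ak$, so some nonzero $Q$ vanishes on $\Gamma(\mathcal S)$. The polynomial $\Psi$ has no root in $\mathbb F$. After dividing $Q$ by a power of $\Psi$, we may therefore assume that $\Psi$ does not divide every $p_j$.

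For $w\in\mathcal S$, the polynomial $Q(Y,f_{w,0}(Y),\dots,f_{w,r-1}(Y))$ has $q$ roots. Its degree is at most $A-1+(n-1)(h-1)r=q-1$, so it is zero. Reducing modulo $\Psi$ gives

$$\sum_{j=0}^{k-1}p_jf_w^{\,j}=0\qquad\text{in the field }\mathbb F[Y]/(\Psi).$$

The $k$ elements $f_w$ are distinct in this field. They are all roots of one nonzero polynomial of degree less than $k$, which is a contradiction. ■
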